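# Greedy Teaching of an Unobserved Learner: A Short Proof of Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reexamine the main theorem of Martin-Urcelay, Rozell, and Bloch, which asserts that a greedy teacher reduces the mean square error of a least squares learner exponentially fast without knowing its initial state. The theorem is false as stated, so it cannot be proved at full strength. We give counterexamples and prove a sharp replacement in a few lines. The proof compares the greedy choice with examples of margin exactly one, on which the learner's error evolves linearly. It covers every prior with finite second moment and needs no bound on the learner state. Its hypothesis is necessary, and its rate optimal, among bounds of the original form that hold uniformly over Gaussian priors. We also recover the original bound, with its original constant, in two cases.

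**Key words.** Machine teaching, greedy example selection, unknown initialization, Kaczmarz method

**MSC codes.** 68W27, 68W40, 65F10

## 1. Introduction.

A teacher who knows a target model can shorten training by choosing what the learner sees. For gradient descent learners, Liu et al. [3] obtained exponential convergence when the teacher observes the learner state. Their proof compares the greedy example with one that points along the current error. When the state is hidden, the teacher can first estimate it through queries [4].

Martin-Urcelay, Rozell, and Bloch [5] proposed to skip the queries. Their algorithm, Simultaneous Machine Teaching and Learning (SMTL), greedily minimizes the mean square error (MSE) under a prior on the initial state. Their main result [5, Theorem 3.3] asserts an exponential rate, and its proof again uses an example that points along the error. That example is now random and unknown to the teacher, so the comparison exchanges a maximum with an expectation in the wrong direction. The statement fails along with this step. (All references to [5] are to the manuscript dated May 27, 2024, which we have not compared with the journal version.)

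Our argument uses comparison examples that do not depend on the hidden state. The closest earlier work is that of Yeo et al. [8, Theorem 1], who teach a classroom of observed learners through the second moment matrix of their errors. They use the real label $y=\theta^Tx$, which a teacher with binary labels cannot generally supply. Our contraction step is the one behind the randomized Kaczmarz analysis of Strohmer and Vershynin [7]. Bounding a greedy choice by an average is standard in that literature [6], and our constant is an analogue of the optimized Kaczmarz rate in [1]. Examples of margin one also appear in batch teaching of support vector machines [2].

What we add is that, with binary labels, the examples of margin one determine the best uniform rate of SMTL exactly. Specifically:

1. We prove exponential convergence from one identity and the fact that a maximum is at least an average (Theorem 3.3), with explicit constants (Corollary 3.4). No result of [5] or of any other paper is used.
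2. We show that every valid uniform bound of the original form follows from this theorem (Proposition 3.6). We recover the original constant in Theorem 3.2 and Corollary 3.5.
3. We give counterexamples showing that both the hypothesis and the rate of the original theorem must change (Section 4).

## 2. Framework.

Let $d\ge2$, let $\theta\in\mathbb R^d$ be the target, and let $\tau>0$ be the learning rate. The teacher picks examples from a nonempty compact set $\mathcal X\subset\mathbb R^d$ and labels from $\{-1,1\}$. On receiving $(x_i,y_i)$, the learner moves to

$$\hat\theta_{i+1}=\hat\theta_i-\tau(\hat\theta_i^Tx_i-y_i)x_i. \tag{2.1}$$

The error $e_i=\hat\theta_i-\theta$ therefore obeys $e_{i+1}=U(e_i;x_i,y_i)$, where

$$U(e;x,y)=(I-\tau xx^T)e+\tau(y-\theta^Tx)x. \tag{2.2}$$

The teacher knows $\theta$, $\tau$, and the prior law of $\hat\theta_0$. We write $E_i=\mathbb E\|e_i\|^2$ for the MSE, with $\|\cdot\|$ the Euclidean norm, and assume $E_0<\infty$.

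Two example sets are of particular interest:

$$\mathcal X_{\rm ball}=\{x:\|x\|^2\le P_x\},\qquad \mathcal X_{\rm slice}=\{x\in\mathcal X_{\rm ball}: x=(1,z),\ z\in\mathbb R^{d-1}\}.$$

The framework of [5] specifies the slice, whereas its proof treats every vector of squared norm at most a constant $P$ as available. That framework also assumes a Gaussian prior and the bounds $\|\theta\|^2,\|\hat\theta_i\|^2\le P$. We impose these assumptions only where we say so.

## 3. Theoretical Guarantees.

Which examples help a learner whose state is unknown, and by how much? We answer first for a teacher who observes nothing, and then for one who receives feedback.

### 3.1. Greedy Teaching without Feedback.

At step $i$, SMTL selects a pair minimizing $\mathbb E\|U(e_i;x,y)\|^2$, with ties broken by any fixed rule. This is the same as maximizing the expected improvement $T$ of [5]. The selected pairs are nonrandom, so the conditioning on past examples in [5] can be omitted. Our upper bounds use only the defining property

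$$E_{i+1}\le\mathbb E\|U(e_i;x,y)\|^2\quad\text{for every nonrandom }(x,y)\in\mathcal X\times\{-1,1\}. \tag{3.1}$$

Put $g(x)=\tau(2-\tau\|x\|^2)$, and note that $g(x)\|x\|^2=1-(1-\tau\|x\|^2)^2\le1$.

**Lemma 3.1.** *Let $e$ be a random vector with finite second moment $M=\mathbb E[ee^T]$, and let $(x,y)$ be nonrandom. If $y=\theta^Tx$ or $\mathbb Ee=0$, then*

$$\mathbb E\|U(e;x,y)\|^2=\operatorname{tr}M-g(x)\,x^TMx+\tau^2(y-\theta^Tx)^2\|x\|^2 .$$

*Proof.* Square (2.2) and use $(I-\tau xx^T)^2=I-g(x)xx^T$. In both cases the cross term has mean zero. ∎

We next recall the original claim. Its hypothesis is that at each learner state there are $\gamma,\nu\in\mathbb R$ and $y'\in\{-1,1\}$ such that, with $\rho=|\tau\gamma\nu|$,

$$|\gamma|\,\|e_i\|\le\sqrt P,\qquad 0<\bigl|1-\tau\gamma(\gamma\hat\theta_i^Te_i-y')\bigr|\le\rho<1. \tag{3.2}$$

The second condition is [5, (3.3)] after multiplying by $(\tau\gamma)^2$ and taking square roots. The asserted conclusion is

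$$E_i\le\rho^{2i}E_0\quad\text{for all } i. \tag{3.3}$$

For (3.3) to have a meaning, $\rho$ must be common to all states. We let $\gamma,\nu,y'$ vary with the state unless we call them fixed.

Under all the assumptions that its proof uses, the claim reduces to the omniscient case.

**Theorem 3.2** (Adapted from [3, Theorem 4]). *Suppose that the prior is Gaussian, that $\|\hat\theta_0\|^2\le P$ almost surely, and that $\mathcal X\supseteq\{x:\|x\|^2\le P\}$. Then, for SMTL, (3.2) implies (3.3).*

*Proof.* A bounded Gaussian vector is constant, so every $e_i$ is nonrandom. Hence (3.1) applies to the pair $(\gamma e_i,y')$. This pair multiplies $e_i$ by $1-\tau\gamma(\gamma\hat\theta_i^Te_i-y')$, so $E_{i+1}\le\rho^2E_i$. ∎

Theorem 3.2 leaves no room for uncertainty. To allow it, consider the *unit-margin examples*

$$\mathcal A=\{x\in\mathcal X:|\theta^Tx|=1\}.$$

Such an example has true label $\theta^Tx$, which cancels the last term of (2.2) at every learner state. We say that the *spanning condition* holds if the vectors $x\in\mathcal A$ with $\tau\|x\|^2<2$ span $\mathbb R^d$. For nonempty $\mathcal A$, define

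$$\kappa=\min_{M\succeq0,\ \operatorname{tr}M=1}\ \max_{x\in\mathcal A}\ g(x)\,x^TMx .$$

Taking $M=I/d$ shows that $\kappa\le1/d$.

**Theorem 3.3.** *Under the spanning condition, $\kappa>0$, and for every prior with $E_0<\infty$, SMTL satisfies*

$$E_i\le(1-\kappa)^iE_0\quad\text{for all } i.$$

*Proof.* Let $M_i=\mathbb E[e_ie_i^T]$, which has trace $E_i$. Applying (3.1) and Lemma 3.1 to the pairs $(x,\theta^Tx)$ with $x\in\mathcal A$ gives

$$E_{i+1}\le E_i-\max_{x\in\mathcal A}g(x)\,x^TM_ix\le(1-\kappa)E_i .$$

For any $v_1,\dots,v_n\in\mathcal A$, put $W=\frac1n\sum_jg(v_j)v_jv_j^T$. A maximum is at least an average, so

$$\kappa\ \ge\min_{M\succeq0,\ \operatorname{tr}M=1}\operatorname{tr}(WM)=\lambda_{\min}(W). \tag{3.4}$$

The spanning condition provides a basis $v_1,\dots,v_d$ with every $g(v_j)>0$. Then $W$ is positive definite, so $\kappa>0$. ∎

This completes the convergence proof. An MSE of $\epsilon<E_0$ is reached within $\lceil\kappa^{-1}\log(E_0/\epsilon)\rceil$ examples. For the two sets of Section 2, the rate can be made explicit.

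**Corollary 3.4.** *Write $\theta=(b,w)$ with $b\in\mathbb R$. Set $a=\|\theta\|^{-2}$ for the ball, assuming $\theta\neq0$, and $a=1+(1+|b|)^2/\|w\|^2$ for the slice, assuming $w\ne0$. If $a<s\le P_x$ and $\tau s<2$, then the spanning condition holds and*

$$\kappa\ge\tau(2-\tau s)\min\Bigl\{\frac1{1+\|\theta\|^2},\ \frac{s-a}{d}\Bigr\}.$$

*Proof.* We list vectors $v\in\mathcal A$ with $\|v\|^2\le s$, so that $g(v)\ge\tau(2-\tau s)>0$. By (3.4), it suffices to show that every eigenvalue of the average of $vv^T$ is at least the displayed minimum.

For the ball, take $v=\theta/\|\theta\|^2\pm\sqrt{s-a}\,u_j$, where the $u_j$ form an orthonormal basis of $\theta^\perp$. The average has eigenvalues $\|\theta\|^{-2}$ and $(s-a)/(d-1)$.

For the slice, take

$$v=\bigl(1,\ (y-b)w/\|w\|^2\pm\sqrt{s-a}\,u_j\bigr),\qquad y\in\{-1,1\},$$

where the $u_j$ form an orthonormal basis of $w^\perp\subset\mathbb R^{d-1}$. The $u_j$ term is omitted if $d=2$. Each $(0,u_j)$ is an eigenvector of the average, with eigenvalue $(s-a)/(d-2)$. In the basis $(1,0),(0,w/\|w\|)$, the remaining block is

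$$\begin{pmatrix}1&-b/\|w\|\\-b/\|w\|&(1+b^2)/\|w\|^2\end{pmatrix}.$$

Its smaller eigenvalue is at least its determinant divided by its trace, which is $1/(1+\|\theta\|^2)$. ∎

Replacing $\theta$ by $t\theta$ with $t>0$ does not change the classifier. As $t\to\infty$, the number $a$ tends to $0$ for the ball and to $1+b^2/\|w\|^2$ for the slice. This limit is below $P_x$ whenever $\theta^Tx$ takes both signs on $\mathcal X$. Thus, for $\tau\le2/P_x$, **SMTL teaches every such classifier exponentially fast from every prior with finite second moment, once the target vector is scaled up sufficiently.** In this form the qualitative message of [5] is correct.

The original constant also survives under uncertainty when $\gamma$ is small.

**Corollary 3.5.** *Assume the spanning condition. If (3.2) holds almost surely for all $i$, with a fixed $\gamma$ satisfying $2\tau|\gamma|\le\kappa$, then SMTL satisfies (3.3).*

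*Proof.* Theorem 3.3 gives $\sum_iE_i<\infty$, so $e_i\to0$ almost surely. Letting $i\to\infty$ in (3.2) yields $\rho\ge1-\tau|\gamma|\ge0$. Hence $\rho^2\ge1-2\tau|\gamma|\ge1-\kappa$, and Theorem 3.3 gives (3.3). ∎

We now show that comparing only with unit-margin examples loses nothing.

**Proposition 3.6.** *Let $0\le\rho<1$. If SMTL achieves $E_1\le\rho^2E_0$ for every nondegenerate Gaussian prior, then the spanning condition holds and $1-\kappa\le\rho^2$.*

*Proof.* Fix a positive definite $M$ of trace one. Let $(x_\sigma,y_\sigma)$ be the first pair selected under the prior $\mathcal N(\theta,\sigma^2M)$. By Lemma 3.1,

$$g(x_\sigma)\,x_\sigma^TMx_\sigma\ \ge\ 1-\rho^2+\sigma^{-2}\tau^2(y_\sigma-\theta^Tx_\sigma)^2\|x_\sigma\|^2 .$$

By compactness, the left side is bounded, and the pairs converge to some $(x,y)$ along a sequence $\sigma\to0$. In the limit,

$$g(x)\,x^TMx\ge1-\rho^2\qquad\text{and}\qquad(y-\theta^Tx)\|x\|=0.$$

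The first relation forces $x\ne0$, and the second then gives $x\in\mathcal A$. So $\max_{x\in\mathcal A}g(x)x^TMx\ge1-\rho^2$. This extends to singular $M$ by continuity, whence $\kappa\ge1-\rho^2>0$.

If the spanning condition failed, some unit vector $u$ would be orthogonal to every $x\in\mathcal A$ with $g(x)>0$. Then $M=uu^T$ would give $\kappa\le0$, a contradiction. ∎

Consequently, whenever (3.3) holds for all Gaussian priors with a common $\rho<1$, Theorem 3.3 applies and gives a bound at least as strong.

These results also cover a learner who receives $Gx_i$ for an unknown orthogonal matrix $G$. Indeed, $G^T\hat\theta_i$ then obeys (2.1) with the teacher's own examples, so it suffices to express the target and the prior in the teacher's coordinates.

### 3.2. Greedy Teaching with Feedback.

Let $H_i$ denote everything the teacher has observed before choosing the $i$-th pair. Suppose that the pair is an $H_i$-measurable minimizer of $\mathbb E[\|U(e_i;x,y)\|^2\mid H_i]$. The algorithm SMTL-F of [5] implements this rule with a Kalman filter in the Gaussian case.

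**Theorem 3.7.** *Under the spanning condition, this teacher achieves $E_i\le(1-\kappa)^iE_0$, whatever the form of the feedback.*

*Proof.* The first display in the proof of Theorem 3.3, with $M_i=\mathbb E[e_ie_i^T\mid H_i]$, gives $\mathbb E[\|e_{i+1}\|^2\mid H_i]\le(1-\kappa)\,\mathbb E[\|e_i\|^2\mid H_i]$. Take expectations and iterate. ∎

## 4. Performance on Explicit Instances.

We return to SMTL without feedback and show that (3.2) does not imply (3.3). Throughout this section,

$$\tau=\tfrac12,\qquad P=P_x=3,\qquad\|\theta\|\le1 .$$

**Lemma 4.1.** *Hypothesis (3.2) holds at every state $\hat\theta=\theta+e\in\mathbb R^d$ with $\rho=7/8$. On the region $\|e\|\le1/2$, it holds with the fixed values $\gamma=1$, $\nu=7/4$, $y'=-1$, and there $\|\hat\theta\|^2\le P$.*

*Proof.* Take $y'=-1$, $\gamma=1/\max\{1,2\|e\|\}$, and $\nu=7/(4\gamma)$. Then $r=\gamma\|e\|\le1/2$ and $|\gamma\theta^Te|\le1/2$. Since $r=1/2$ or $\gamma=1$,

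$$\gamma(\gamma\hat\theta^Te+1)=r^2+\gamma(1+\gamma\theta^Te)\in[1/4,\,7/4].$$

The quantity inside the absolute value in (3.2) therefore lies in $[1/8,7/8]$. Finally, $\|e\|\le1/2$ gives $\|\hat\theta\|^2\le9/4$. ∎

### 4.1. No Convergence on the Slice.

Let $d=2$, $\theta=(0,1/2)$, and $\mathcal X=\mathcal X_{\rm slice}$. Every available pair satisfies

$$|y-\theta^Tx|\ge1-\sqrt3/2>1/8, \tag{4.1}$$

as well as $\|x\|\ge1$ and $\|I-\tau xx^T\|\le1$. By (2.2), $\|e_{i+1}\|+\|e_i\|>1/16$ for all $i$. So the MSE does not tend to zero for any prior, although (3.2) holds everywhere.

The failure persists with bounded states, fixed parameters, and a Gaussian prior, which must then be degenerate. Let $\hat\theta_0=0$, so that $E_0=1/4$. The two pairs with $x=(1,y)$ and $y=\pm1$ give

$$\|U(e;x,y)\|^2=\|e\|^2-\tfrac12(x^Te)^2+\tfrac18 .$$

Averaging them in (3.1) yields $E_{i+1}\le E_i/2+1/8$. Hence $\|e_i\|^2=E_i\le1/4$ for all $i$, and the second part of Lemma 4.1 applies. This instance meets every stated assumption of [5, Theorem 3.3] and violates its conclusion.

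### 4.2. No Convergence on the Ball.

Keep $d=2$ and $\theta=(0,1/2)$, and let $\mathcal X=\mathcal X_{\rm ball}$, on which (4.1) still holds. Take any prior with mean $\theta$ and covariance $I/256$. By Lemma 3.1 and $g\le1$, a pair with $x\ne0$ changes the MSE by at least

$$\Bigl(\tfrac14(y-\theta^Tx)^2-\tfrac1{256}\Bigr)\|x\|^2>0 .$$

SMTL therefore selects $x=0$ forever, and $E_i=E_0>0$.

The prior may be Gaussian. It may also be uniform on the $2d$ points $\theta\pm(\sqrt d/16)u_j$, where the $u_j$ are the standard basis vectors. In that case the states stay in the region where Lemma 4.1 gives fixed parameters and the bound $P$. So neither assumption on the prior in Theorem 3.2 can be dropped.

Sections 4.1 and 4.2 also contradict [5, Corollary 3.4], which asserts exponential convergence whenever $0<\tau<2P/3$.

### 4.3. Convergence Slower than Claimed.

Let $d=5$ and $\theta=(0,1,0,0,0)$, with either example set. Corollary 3.4 applies with $s=3$, so SMTL converges exponentially. Take either prior of Section 4.2, now in dimension five, so that $E_0=5/256$. Lemma 3.1 and $g(x)\|x\|^2\le1$ give

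$$E_1\ge E_0-\tfrac1{256}=\tfrac45E_0>\bigl(\tfrac78\bigr)^2E_0,$$

which contradicts (3.3). For the ten-point prior, every state satisfies $\|e_i\|^2\le10E_i\le10E_0<1/4$, so the parameters are again fixed and the states bounded. Adding the spanning condition to the original theorem is therefore not enough: its rate must also be replaced, as in Theorem 3.3.

## REFERENCES

[1] L. Dai, M. Soltanalian, and K. Pelckmans, *On the randomized Kaczmarz algorithm*, IEEE Signal Processing Letters, 21 (2014), arXiv:1402.2863.

[2] J. Liu and X. Zhu, *The teaching dimension of linear learners*, Journal of Machine Learning Research, 17 (2016), arXiv:1512.02181.

[3] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song, *Iterative machine teaching*, in Proc. of International Conference on Machine Learning, 2017, arXiv:1705.10470.

[4] W. Liu, B. Dai, X. Li, Z. Liu, J. M. Rehg, and L. Song, *Towards black-box iterative machine teaching*, in Proc. of International Conference on Machine Learning, 2018, arXiv:1710.07742.

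[5] B. Martin-Urcelay, C. J. Rozell, and M. R. Bloch, *Online machine teaching under learner uncertainty: Gradient descent learners of a quadratic loss*, manuscript dated May 27, 2024. Journal version: SIAM Journal on Mathematics of Data Science, 7 (2025), pp. 884–905, https://doi.org/10.1137/24M1657997.

[6] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, *Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph*, 2016, arXiv:1612.07838.

[7] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, Journal of Fourier Analysis and Applications, 15 (2009), pp. 262–278.

[8] T. Yeo, P. Kamalaruban, A. Singla, A. Merchant, T. Asselborn, L. Faucon, P. Dillenbourg, and V. Cevher, *Iterative classroom teaching*, in Proc. of AAAI Conference on Artificial Intelligence, 2019, arXiv:1811.03537.
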